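# Confidence sets for a linear predictor after model selection: Adapting to the unknown selection probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** For an arbitrary model selection procedure in the Gaussian linear model, we construct a confidence set for the selected linear predictor that is valid in finite samples and pays only for the models likely to be selected under the true parameter. Measured in standard errors, its expected radius is $O(\sqrt{1+H_\beta})$ for every $\beta<1$, where $H_\beta$ is the Rényi entropy of the unknown selection probabilities. The bound does not involve the design, the dimension or the number of candidate models. Its leading term, of order $\sqrt{H_\beta/(1-\beta)}$, is optimal up to a power of $\log(1/(1-\beta))$. We also determine exactly which moment conditions on the selection probabilities permit a dimension-free bound.

## 1. Introduction

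Leeb [12] expresses the unconditional distribution of a linear predictor after model selection as a mixture whose weights are the model selection probabilities, with a view to the coverage of confidence sets. That distribution cannot be estimated uniformly consistently; see Leeb and Pötscher [13]. We ask whether one can nevertheless conduct inference almost as if the selection probabilities were known.

We cover the mean of the predictor in the selected model, as do Berk et al. [3] and Bachoc, Leeb and Pötscher [2]. An oracle that knows the probability $\pi(M)$ of selecting each model $M$ can allot the error probability $\alpha\pi(M)$ to that model. Its interval has an expected half-length of at most $(2H_1+2\log(1/\alpha))^{1/2}$ standard errors, where $H_1$ is the Shannon entropy of $\pi$. This can remain bounded as the number $P$ of regressors grows. The simultaneous intervals of [2, 3], by contrast, can require order $\sqrt P$ standard errors.

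Our main result is that this oracle bound can be attained up to a constant factor, for every selection procedure and at every parameter, once $H_1$ is replaced by a Rényi entropy $H_\beta$ of any order $\beta<1$. The confidence set is explicit and does not depend on $\beta$. It is obtained by rerunning the procedure on shifted data and counting certain outcomes. The selection itself is neither randomized nor otherwise altered. Two further theorems show that the result cannot be substantially improved.

Conditional intervals (Lee et al. [11], Fithian, Sun and Taylor [7]) also react to the stability of the selection, but often have infinite expected length (Kivaranovic and Leeb [10]). Hybrid intervals [1, 14] cap their length by that of a simultaneous interval. The method of Zrnic and Jordan [21] requires randomized selection. Closest in aim is the locally simultaneous inference of Zrnic and Fithian [19]. It corrects for all models selected anywhere in a neighborhood of the data, however improbable they are. For the particular rule that selects the largest observation, adaptation to the number of plausible winners is studied in [20, 22].

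Russo and Zou [16] bound the selection bias by $\sqrt{2H_1}$, and Esposito, Gastpar and Issa [5] give related bounds with Rényi information measures. Distribution-dependent bounds of this kind are not confidence statements, because the distribution is unknown. Catoni [4] obtains empirical versions for Gibbs estimators. We know of no earlier confidence set whose size is controlled by the entropy of the selection probabilities for arbitrary procedures.

Section 2 fixes the setting. Section 3 constructs the confidence set, and Section 4 bounds its size. Section 5 treats optimality. The proofs are in the two appendices.

## 2. The model and the coverage target

Let
$$Y\sim N(X\theta,\sigma^2I_n),\tag{2.1}$$
with a non-stochastic $n\times P$ matrix $X$. Let $\mathcal M$ be a family of subsets of $\{1,\dots,P\}$, each indexing linearly independent columns of $X$. For $M\in\mathcal M$, write $\tilde\theta(M)\in\mathbb R^P$ for the restricted least-squares estimator and $\eta(M)$ for its mean. A model selection procedure is any measurable map $\hat M:\mathbb R^n\to\mathcal M$. We abbreviate $\hat M(Y)$ to $\hat M$.

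Given a $k\times P$ matrix $A$ with $k\le\operatorname{rank}X$, we want a confidence set for $A\eta(\hat M)$. (For the fixed target $A\theta$, if it is identified, the overall model already provides a set that needs no correction.) We can write
$$A(\tilde\theta(M)-\eta(M))=S_MU_M'(Y-X\theta),\tag{2.2}$$
where $S_M$ is $k\times k$ and the $k$ columns of $U_M$ are orthonormal and lie in the column space of $X$. Fix one such factorization for each $M$. For $k=1$, the usual standard error in model $M$ is $\sigma|S_M|$. The standardized error after selection is
$$T=U_{\hat M}'(Y-X\theta)/\sigma,$$
and its unconditional distribution is denoted by $G_{\theta,\sigma}$.

The selection probabilities are $\pi(M)=\pi_{\theta,\sigma}(M)=\mathbb P_{\theta,\sigma}(\hat M=M)$. Put $W(M)=(2\log(1/\pi(M)))^{1/2}$ and
$$H_\beta=\frac1{1-\beta}\log\sum_M\pi(M)^\beta\quad(0<\beta<1),\qquad H_1=\frac12\sum_M\pi(M)W(M)^2,\tag{2.3}$$
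with sums over the models of positive probability. The entropy $H_\beta$ is nonincreasing in $\beta$ and concave in $\pi$. It equals $\log s$ if $\pi$ is uniform on $s$ models.

We write $|\cdot|$ for Euclidean norm, cardinality, or the length of an interval. The standard normal density and upper tail probability are $\phi$ and $\bar\Phi$.

## 3. Finite-sample results

### 3.1. The known-variance case

For $y\in\mathbb R^n$ and $s\in\mathbb R^k$, let
$$N(y,s)=|\{M\in\mathcal M:\hat M(y+U_Ms)=M\}|.$$
This counts the models that get selected when the data are moved by $s$ in their own directions.

**Proposition 3.1.** *For each $t\in\mathbb R^k$ and each measurable $f\ge0$,*
$$\mathbb E_{\theta,\sigma}\big[f(Y-\sigma U_{\hat M}t)\,e^{t'T-|t|^2/2}\big]=\mathbb E_{\theta,\sigma}\big[f(Y)N(Y,\sigma t)\big].\tag{3.1}$$

The choice $f=1$ shows that $e^{|t|^2/2}N(Y,\sigma t)$ is an unbiased estimator of the moment generating function of $G_{\theta,\sigma}$, whatever the selection procedure. The choice $f=1/\max\{N(\cdot,\sigma t),1\}$ gives
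$$\mathbb E_{\theta,\sigma}\left[\frac{e^{t'T-|t|^2/2}}{N(Y-\sigma U_{\hat M}t,\sigma t)}\right]\le1.\tag{3.2}$$
The denominator is observable. It is at least one, because $\hat M$ itself is counted. We shall average (3.2) over $t$ and apply Markov's inequality.

### 3.2. The unknown-variance case

Let $Y^\perp$ be the component of $Y$ orthogonal to the columns of $X$, and split $\alpha=\alpha_0+\alpha_1$ with $\alpha_1>0$. Let $\bar\sigma>0$ be a function of $Y^\perp$ such that
$$\mathbb P_{\theta,\sigma}(\bar\sigma<\sigma)\le\alpha_0,\qquad\mathbb E_{\theta,\sigma}\bar\sigma^2\le\kappa\sigma^2.$$
If $r=n-\operatorname{rank}X\ge1$, we can take $\bar\sigma^2=|Y^\perp|^2/\chi^2_{r,\alpha_0}$, where $\chi^2_{r,\alpha_0}$ is the lower $\alpha_0$-quantile. Then $\kappa=r/\chi^2_{r,\alpha_0}$, which tends to one as $r\to\infty$. Known variance is the case $\bar\sigma=\sigma$, $\alpha_0=0$, $\kappa=1$.

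Define the number of *rivals* at $t$ by
$$R(t)=\big|\{M\in\mathcal M:\hat M\big(Y+\bar\sigma(U_M-U_{\hat M})t\big)=M\}\big|\ge1.\tag{3.3}$$
Fix $\tau>0$, let $\nu=N(0,\tau^2I_k)$, and put
$$\mathcal E(x)=\int\frac{e^{t'x-|t|^2/2}}{R(t)}\,\nu(dt),\qquad\mathcal K=\{x\in\mathbb R^k:\mathcal E(x)\le1/\alpha_1\}.$$
The set $\mathcal K$ is compact and convex, and it contains the origin. Our confidence set is
$$\mathcal C=A\tilde\theta(\hat M)-\bar\sigma S_{\hat M}\mathcal K.\tag{3.4}$$

**Theorem 3.2.** *For every selection procedure and all $\theta$ and $\sigma$,*
$$\mathbb P_{\theta,\sigma}\big(A\eta(\hat M)\in\mathcal C\big)\ge1-\alpha.$$

### 3.3. Discussion

We measure the size of $\mathcal C$ by $K=\max_{x\in\mathcal K}|x|$. For $k=1$, the set $\mathcal C$ is an interval contained in $A\tilde\theta(\hat M)\pm K\bar\sigma|S_{\hat M}|$. Since $R(t)\le|\mathcal M|$, a Gaussian integral shows that, for all data,
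$$K^2\le(1+\tau^{-2})\big\{2\log(|\mathcal M|/\alpha_1)+k\log(1+\tau^2)\big\}.$$
So the radius never exceeds the order of the Bonferroni radius.

Evaluating $R(t)$ takes $|\mathcal M|$ runs of the procedure, which is at most $P+1$ for the nested models of [12]. Theorem 3.2 remains true if $R$ is replaced by an upper bound, or $\nu$ by any fixed discrete distribution. We make no claim of efficient computation for exponentially large families.

Averaging over $t$ is the normal mixture method of Robbins [15]. Dividing by a count to offset multiple coverage is a device used by Karp and Luby [9], and the data-dependent error budgets of Fithian and Lei [6] are in a similar spirit.

## 4. An oracle inequality

The count (3.3) queries the procedure at just one point per model. For this reason it can be controlled through the selection probabilities alone, without any knowledge of the shape of the selection regions.

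**Theorem 4.1.** *For every selection procedure, all $\theta$ and $\sigma$, and every $\beta\in(0,1)$,*
$$\mathbb E_{\theta,\sigma}K\le\left[2\Big(B+\frac2{\tau^2}\Big)\Big\{(1+\beta)H_\beta+\log\frac1{\alpha_1}+k\log\Big(1+\frac{B\tau^2}2\Big)\Big\}\right]^{1/2},\tag{4.1}$$
*where $B=1+8\beta\kappa/(1-\beta)$ and $H_\beta$ is the entropy of $\pi_{\theta,\sigma}$.*

**Corollary 4.2.** *Suppose that, under $(\theta,\sigma)$, the selected model lies in some list of $s$ models except with probability at most $|\mathcal M|^{-c}$, where $c>0$. Then*
$$\mathbb E_{\theta,\sigma}K\le C\,\big(k+\log(s/\alpha_1)\big)^{1/2},$$
*where $C$ depends only on $c$, $\kappa$ and $\tau$.*

Neither the list nor $s$ nor $c$ has to be known. Coverage also holds at the parameters for which no short list exists.

**Example 4.3.** Consider the known-variance general-to-specific procedure of [12], with every test of size at least $a$. By (3.5) and (3.6) of that paper, the model of order $P-j$ is selected with probability at most $(1-a)^j$. Hence $H_{1/2}\le2\log(2/a)$, and $\mathbb EK$ is bounded uniformly in the parameter, the design and $P$.

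**Example 4.4.** Let $X=I_P$, $\sigma=1$ and $A=(1,\dots,1)$. Select the regressors with $|Y_i|\ge c=(2b\log P)^{1/2}$, where $b>1$. Suppose that $s$ coefficients are arbitrary and that each of the others is zero or at least $2c$ in modulus. Each of the latter is misclassified with probability at most $P^{-b}$. Entropy is additive over independent coordinates, so
$$H_{1/b}\le s\log2+b/(b-1),\qquad\text{and hence}\qquad\mathbb EK=O(\sqrt{s+1}).$$
Only the $s$ borderline regressors are paid for, however large the selected model is.

The simultaneous constant is of order $\sqrt P$ here. The same is true of the locally simultaneous constant based on the sup-norm neighborhoods of [19], if $b<4$ and a fixed fraction of the coefficients vanish. Indeed, those neighborhoods have radius about $2(2\log P)^{1/2}>c$, so that most of the irrelevant regressors can be included or excluded at will.

**Remark 4.5.** If $R\equiv1$, $k=1$, $\alpha_1=0.05$ and $\tau^2=8$, then $K\approx3.04$ rather than $1.96$. For known $\sigma$, this loss can be removed asymptotically. Let $\phi_k$ be the standard normal density on $\mathbb R^k$, and put
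$$Q(x)=\int\phi_k(x-t)\,\mathbf 1\{\hat M(Y-\sigma U_{\hat M}t)=\hat M\}\,dt.$$
On $\{\hat M=M\}$, $Q(T)$ equals $Q_M=\mathbb P(\hat M=M\mid(I_n-U_MU_M')Y)$. Since $Q_M$ is independent of $U_M'Y$, for $0<\delta<\alpha$ we get
$$\mathbb P(|T|>z,\,Q(T)\ge1-\delta)\le\mathbb P(\chi_k>z)\sum_M\mathbb P(Q_M\ge1-\delta)\le\frac{\mathbb P(\chi_k>z)}{1-\delta}.$$
Choose $z$ so that the right side is $\alpha-\delta$. Compute $\mathcal K$ with $\alpha_1=\delta$, and delete the points with $|x|>z$ and $Q(x)\ge1-\delta$. Coverage is still at least $1-\alpha$, and (4.1) still applies.

Now let $H_\beta\to0$ along a sequence of problems, with $\beta$ and $k$ fixed. Then one model has probability tending to one, so $Q\to1$ locally uniformly in probability by Lemma A.1. Also, $K$ is bounded in probability. The remaining set therefore lies in $\{|x|\le z\}$ with probability tending to one. For small $\delta$, $z$ is arbitrarily close to the uncorrected critical value.

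## 5. Asymptotic results for the optimal length

In this section $k=1$ and $\sigma=1$ is known. A *problem* is a quadruple $(X,A,\mathcal M,\hat M)$ with all $S_M\ne0$. An interval $I$ is *valid* if it covers $A\eta(\hat M)$ with probability at least $1-\alpha$ for all $\theta$. It may be randomized and need not contain the estimator. For a class $\mathcal P$ of probability vectors, put
$$\mathcal L(\mathcal P)=\sup_{\text{problems}}\ \inf_{I\text{ valid}}\ \sup_{\theta:\,\pi_\theta\in\mathcal P}\mathbb E_\theta\frac{|I|}{2|S_{\hat M}|}.\tag{5.1}$$
Thus $I$ must be valid everywhere, but has to be short only where the selection probabilities lie in $\mathcal P$. Write $\mathcal L_\beta(H)$ when $\mathcal P=\{H_\beta\le H\}$.

**Theorem 5.1.** *Let $0<\alpha<1/2$.*

*(i) For each $\beta\in(0,1)$,*
$$1-2\alpha\le\liminf_{H\to\infty}\frac{\mathcal L_\beta(H)}{\sqrt{2H}}\le\limsup_{H\to\infty}\frac{\mathcal L_\beta(H)}{\sqrt{2H}}\le\left(\frac{(1+\beta)(1+7\beta)}{1-\beta}\right)^{1/2}.$$

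*(ii) There are $c>0$ and $\beta_0<1$, depending only on $\alpha$, such that for $\beta_0<\beta<1$,*
$$\liminf_{H\to\infty}\frac{\mathcal L_\beta(H)}{\sqrt{2H}}\ge\frac c{\sqrt{1-\beta}}\Big(\log\frac1{1-\beta}\Big)^{-3/2}.$$

For small $\alpha$ and $\beta$, the leading constant in (4.1) is therefore nearly optimal when $\tau$ is large. By (ii), the factor $(1-\beta)^{-1/2}$ is a real cost of not knowing $\pi$, since the oracle attains $(1+o(1))\sqrt{2H}$ for every $\beta$. We do not know whether the logarithmic factor in (ii) can be removed.

The last result locates the exact limit of adaptation. For a nondecreasing function $g:[0,\infty)\to[1,\infty)$, let
$$\mathcal P(g,C)=\Big\{\pi:\sum_M\pi(M)g(W(M))\le C\Big\}.$$
This is a moment condition on $W(\hat M)$, which is essentially the oracle's half-length.

**Theorem 5.2.** *Let $0<\alpha<1/e$ and $C>g(2)$. Then*
$$\mathcal L(\mathcal P(g,C))<\infty\quad\Longleftrightarrow\quad\liminf_{w\to\infty}\frac{\log g(w)}w>0.$$
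*If the condition holds, the interval (3.4) has bounded expected standardized length on $\mathcal P(g,C)$. If it fails, the supremum in (5.1) is already infinite over general-to-specific testing in orthogonal designs.*

Hence a single interval, constructed without reference to $g$ or $C$, obeys a dimension-free bound on every such class on which any valid interval does. Rényi entropies correspond to $g(w)=e^{(1-\beta)w^2/2}$. Shannon entropy corresponds to $g(w)=1+w^2$ and lies on the other side of the boundary, as does $g(w)=\exp(w^{0.99})$.

## Appendix A: Proofs for Sections 3 and 4

*Proof of Proposition 3.1.* Let $p$ be the density of $Y$. Then
$$p(y-\sigma U_Mt)=p(y)\exp\big(t'U_M'(y-X\theta)/\sigma-|t|^2/2\big).$$
The left side of (3.1) therefore equals
$$\sum_M\int\mathbf 1\{\hat M(y)=M\}\,f(y-\sigma U_Mt)\,p(y-\sigma U_Mt)\,dy.$$
Replace $y$ by $y+\sigma U_Mt$ in the $M$-th integral and sum over $M$. $\square$

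All these shifts leave $Y^\perp$ unchanged, and the projection of $Y$ on the column space of $X$ is independent of $Y^\perp$. So the same proof gives (3.1) and (3.2) conditionally on $Y^\perp$, with $t$ allowed to depend on $Y^\perp$.

*Proof of Theorem 3.2.* Put $\rho=\bar\sigma/\sigma$ and $x=T/\rho$. By (2.2), the target is covered if $x\in\mathcal K$. The conditional form of (3.2), with $\rho t$ in place of $t$, shows that
$$V=\exp\{\rho^2(t'x-|t|^2/2)\}/R(t)$$
has conditional mean at most one. If $\rho\ge1$, then $e^{t'x-|t|^2/2}/R(t)\le V^{1/\rho^2}$, because $R(t)\ge1$. Jensen's inequality and integration over $t$ give $\mathbb E[\mathcal E(x)\mid Y^\perp]\le1$ on $\{\rho\ge1\}$. By Markov's inequality, $\mathbb P(x\notin\mathcal K)\le\alpha_0+\alpha_1$. $\square$

The following inequality is standard.

**Lemma A.1.** *Let $Z$ be Gaussian with covariance $\sigma^2I$, let $|v|\le d\sigma$, and let $\pi=\mathbb P(Z\in D)$. For $0<b<1$,*
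$$\mathbb P(Z+v\in D)\le\pi^b\exp\Big(\frac{bd^2}{2(1-b)}\Big).$$
*If $\pi=e^{-w^2/2}$ with $w\ge0$, then also $\mathbb P(Z+v\in D)\le\pi e^{dw}$.*

*Proof.* The likelihood ratio of $Z+v$ to $Z$ has $L^q$-norm at most $e^{(q-1)d^2/2}$. Apply Hölder's inequality with $q=1/(1-b)$. For the second claim, take $b=1-d/w$ if $0<d<w$. In the other cases the claim is trivial. $\square$

*Proof of Theorem 4.1.* We first condition on $Y^\perp$, so that $\pi$, $H_\beta$ and all expectations are conditional. Put $B_\rho=1+8\beta\rho^2/(1-\beta)$. For fixed $t$, let
$$q(M,M')=\mathbb P\big(\hat M(Y)=M,\ \hat M(Y+\bar\sigma(U_{M'}-U_M)t)=M'\big).$$
Clearly $q(M,M')\le\pi(M)$. For fixed $M$ and $M'$ the shift is non-random, of norm at most $2\rho|t|\sigma$. So Lemma A.1 with $b=(1+\beta)/2$ bounds $q(M,M')$ in terms of $\pi(M')$. Take the geometric mean of the two bounds, with weight $\gamma=\beta/b\in(0,1)$ on the second:
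$$q(M,M')\le\pi(M)^{1-\gamma}\,\pi(M')^\beta\,e^{(B_\rho-1)|t|^2/2}.$$
Summing over $M'$ and dividing by $\pi(M)$ bounds $\mathbb E[R(t)\mid\hat M=M]$. Hence
$$\Xi=\int R(t)\,e^{-(B_\rho-1)|t|^2/2}\,\nu(dt)$$
satisfies $\mathbb E[\Xi\mid\hat M=M]\le\pi(M)^{-\gamma}e^{(1-\beta)H_\beta}$. Since $\gamma\le2\beta$ and $H_1\le H_\beta$, Jensen's inequality gives
$$\mathbb E\log\Xi\le\gamma H_1+(1-\beta)H_\beta\le(1+\beta)H_\beta.\tag{A.1}$$

By the Cauchy–Schwarz inequality, for every $x$,
$$\mathcal E(x)\,\Xi\ge\Big(\int e^{t'x/2-B_\rho|t|^2/4}\,\nu(dt)\Big)^2=\Big(1+\frac{B_\rho\tau^2}2\Big)^{-k}\exp\frac{|x|^2}{2(B_\rho+2\tau^{-2})}.$$
Therefore
$$K^2\le2(B_\rho+2\tau^{-2})\big\{\log\Xi+\log(1/\alpha_1)+k\log(1+B_\rho\tau^2/2)\big\}.$$
Together with (A.1), this proves (4.1) conditionally on $Y^\perp$, with $B_\rho$ in place of $B$.

Now average over $Y^\perp$, applying the Cauchy–Schwarz inequality to the two factors under the square root. We have $\mathbb EB_\rho\le B$, and the logarithm is concave. By concavity of $H_\beta$, the mean of the conditional entropy is at most the unconditional entropy. This gives (4.1). $\square$

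*Proof of Corollary 4.2.* Take $\beta=1/(1+c)$. Hölder's inequality, applied inside and outside the list, gives
$$\sum_M\pi(M)^\beta\le s^{1-\beta}+|\mathcal M|^{1-\beta-c\beta}\le2s^{1-\beta}.$$
Thus $H_\beta\le\log s+(1+1/c)\log2$, and (4.1) applies. $\square$

## Appendix B: Proofs for Section 5

All lower bounds use $X=I_P$. The first rests on a two-point prior, as is classical for selected means (cf. Sackrowitz and Samuel-Cahn [17]). The other two use sparse mixtures near the detection boundary, of the kind studied by Ingster [8].

*Proof of Theorem 5.1(i).* The upper bound follows from (4.1) with $\kappa=1$, on letting first $H\to\infty$ and then $\tau\to\infty$.

For the lower bound, take $P=\lfloor e^H\rfloor$ and $A=(1,\dots,1)$, and select the single regressor with the smallest $|Y_i|$. Then $H_\beta\le H$ for all $\theta$. Fix $\delta\in(0,1)$. Let the $\theta_i$ be independent and uniform on $\{-x,x\}$, where $x^2=2(1-\delta)\log P$.

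With probability tending to one, $\min_i|Y_i|\le P^{-\delta/2}$. On that event, each of the two possible targets has posterior probability $1/2+o(1)$. An interval shorter than $2x$ misses one of them, so validity forces $\mathbb P(|I|<2x)\le2\alpha+o(1)$. The average half-length is thus at least $(1-2\alpha-o(1))x$. Let $\delta\to0$. $\square$

*Proof of Theorem 5.1(ii).* We construct two priors that yield nearly the same distribution of the data but very different targets. Under the first, the selection has small entropy.

Put $\delta=(1-2\alpha)/6$, and let $J$ be a large integer depending only on $\alpha$. Define $u,h,\omega,\iota$ by
$$u=(1-\beta)^{-1/2}=4h\log h,\qquad\omega=e^{-u^2/2},\qquad\iota=\omega/h.$$
We take $\beta_0\ge1/2$ so close to one that $h$ is large in terms of $J$. These quantities stay fixed while an integer $m$ tends to infinity. Put $F=m\iota$.

*Step 1: One coordinate.* Let $Q_0$ and $Q_1$ be the joint laws of $(\theta_i,Y_i)$ under the following priors. Under $Q_0$, $\theta_i$ takes the values $0$ and $u$ with weights proportional to $1$ and $\omega$. Under $Q_1$, it takes the values $0$, $u$ and $u-h$ with weights proportional to $1$, $\omega$ and $\omega e^{h^2/2}$.

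At $Y_i=u+x$, the three weighted densities equal $\omega\phi(x)$ times $e^{-ux}$, $1$ and $e^{-hx}$, respectively. The likelihood ratio of $Y_i$ is therefore
$$\ell=\frac{1+r}{1+\mathbb E_0r},\qquad r=\frac{e^{-hx}}{1+e^{-ux}}\in(0,1).$$
Thus $1/2\le\ell\le2$, and
$$\mathbb E_0\ell^2-1\le\mathbb E_0r^2\le\omega\Big(\frac1{2h}+\frac1{u-2h}\Big)\le\iota.$$
Say that the coordinate is *in the window* if $1/h\le x\le2/h$. Direct integration gives
$$Q_0(\text{window})\le\iota,\quad Q_0(\text{window},\theta_i=0)\le\iota h^{-4},\quad Q_1(\text{window},\theta_i=u-h)\ge\iota/100.\tag{B.1}$$

*Step 2: One group.* A group of type $a\in\{0,1\}$ consists of $m$ independent coordinates with law $Q_a$. Let $\Lambda$ be the product of their likelihood ratios. Define tilted laws by
$$dQ_0^*\propto\ell^{3/2}\,dQ_0,\qquad dQ_1^*\propto\ell^{1/2}\,dQ_1.$$
They have the same $Y_i$-marginal and the same normalizing constant, which lies in $[1,1+\iota]$.

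The function $\zeta(s)=\log\mathbb E_0\ell^s$ is strictly convex, with $\zeta(0)=\zeta(1)=0$ and $\zeta(2)\le\iota$. So the tilted mean of $\log\ell$, which is $\zeta'(3/2)$, lies in $(0,2\iota]$. Put
$$\lambda=e^{m\zeta'(3/2)},\qquad D_j=\{2^j\le\Lambda/\lambda<2^{j+1}\}\quad(j\in\mathbb Z),\qquad f=Q_0^m(D_0).$$
Call the group *flagged* if $D_0$ occurs.

We use Stone's local limit theorem [18]: if $\Sigma_m$ is a sum of $m$ i.i.d. centered nonlattice variables of variance $v\in(0,\infty)$, then for fixed $b>0$,
$$\sup_z\Big|\sqrt{mv}\;\mathbb P(z\le\Sigma_m<z+b)-b\,\phi\big(z/\sqrt{mv}\big)\Big|\to0.$$
It applies because $\log\ell$ is bounded and has a continuous distribution. For large $m$, the tilted probability of $D_0$ is thus of order $m^{-1/2}$, and that of each $D_j$ is at most twice as large. Undoing the tilt, we obtain a constant $C_1\ge1$, independent of $m$, such that
$$\frac{\lambda^{-3/2}}{C_1\sqrt m}\le f\le\frac1\lambda,\qquad Q_0^m(D_j)\le6\cdot2^{-3j/2}f,\qquad Q_a^m(\,\cdot\mid D_0)\le C_1\sqrt m\,(Q_a^*)^m.\tag{B.2}$$

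Moreover, $Q_0^*\le3Q_0$ and $Q_1^*\ge Q_1/2$. Combine (B.1), the last bound in (B.2), and exponential bounds for binomial tails. Conditionally on being flagged, and with probability tending to one:

- a group of either type has at most $4F$ coordinates in the window;
- in a group of type 0, at most $4Fh^{-4}$ of these have $\theta_i=0$;
- in a group of type 1, at least $F/400$ of these have $\theta_i=u-h$.

*Step 3: The two priors.* Take $\Gamma=\lceil J/f\rceil$ groups, so that $P=m\Gamma$. By (B.2), $\log\Gamma\le4F$ for large $m$. Under $\mathbb P_0$, all groups have type 0. Under $\mathbb P_1$, each group independently has type 1 with probability $\epsilon=J^{-3/4}/\lambda$.

The likelihood ratio for one group is $1+\epsilon(\Lambda-1)$. We have $(\sqrt{1+z}-1)^2\le\min\{|z|,z^2\}$ for $z\ge-1$, and the squared Hellinger distance is subadditive over independent groups. With $z_j=J^{-3/4}2^{j+1}$, the squared Hellinger distance between the two laws of $Y$ is hence at most
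$$\Gamma\epsilon^2+6\Gamma f\sum_j2^{-3j/2}\min\{z_j,z_j^2\}\le o(1)+C_2J^{-1/8},$$
where $C_2$ is an absolute constant. Here we used $\Gamma\epsilon^2=O(\sqrt{m/\lambda})$. For large $J$ and $m$, the total variation distance is therefore at most $\delta$.

Next, $\lambda f\le Q_1^m(D_0)\le2\lambda f$. Under $\mathbb P_1$, the number of flagged groups of type 1 is thus binomial with mean at least $J^{1/4}$. The total number of flagged groups is binomial with mean at most $J+3J^{1/4}$. For large $J$, with probability at least $1-\delta/2$, the first number is positive and the second is at most $2J$.

*Step 4: The procedure and the length.* Let $A=(1,\dots,1)$, and let $M^\circ$ be the set of coordinates that are in the window and belong to a flagged group. Put $\hat M=M^\circ$ if at most $2J$ groups are flagged and $1\le|M^\circ|\le8JF$. Otherwise put $\hat M=\{1\}$. Then $|S_{\hat M}|\le\sqrt{8JF}$, and the target is $u|\hat M|-\Delta$, where
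$$\Delta=\sum_{i\in\hat M}(u-\theta_i).$$
By Steps 2 and 3, $\Delta\ge hF/400$ with $\mathbb P_1$-probability at least $1-\delta$. With $\mathbb P_0$-probability tending to one,
$$\Delta\le\max\{u,\,8JFuh^{-4}\}\le hF/800.$$

Let $I$ be valid. Under $\mathbb P_0$, the interval $u|\hat M|-I$ meets $(-\infty,hF/800]$ with probability at least $1-\alpha-\delta$. By the total variation bound, it meets $[hF/400,\infty)$ with probability at least $1-\alpha-2\delta$. Hence
$$\mathbb P_0\left(\frac{|I|}{2|S_{\hat M}|}\ge\frac{h\sqrt F}{1600\sqrt{8J}}\right)\ge3\delta.\tag{B.3}$$

*Step 5: The entropy.* For $\theta\in\{0,u\}^P$, let $j(M)$ be the number of $i\in M$ with $\theta_i=0$. Note that $e^{-\beta/(1-\beta)}\le\omega$. Hölder's inequality, applied to $\pi^\beta=(\pi e^j)^\beta e^{-\beta j}$, gives
$$H_\beta\le u^2\log\mathbb E_\theta e^{j(\hat M)}+\log\sum_M\omega^{j(M)},\tag{B.4}$$
where the sum runs over the possible values of $\hat M$.

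For the first term, condition on the flags and use (B.1) and (B.2). This shows that the $\mathbb P_0$-mean of $e^{j(\hat M)}$ is at most
$$e+\big(C_1\sqrt m\,\exp(6Fh^{-4})\big)^{2J}.$$
By Markov's inequality, outside a set of $\theta$ of prior probability at most $1/m$, the first term in (B.4) is at most $12JFu^2h^{-4}+O(\log m)\le JF$.

For the second term, the prior probability that some group has more than $2hF=2m\omega$ coordinates with $\theta_i=u$ is at most $\Gamma e^{-hF/3}\to0$. Exclude this event. Each possible model other than $\{1\}$ has at most $8JF$ elements and lies in a union of $2J$ groups. Inserting the factor $h^{8JF-|M|}\ge1$, we get
$$\sum_M\omega^{j(M)}\le1+\Gamma^{2J}h^{8JF}(1+1/h)^{4JhF}(1+\omega/h)^{2Jm}\le1+h^{8JF}e^{14JF}.$$
Consequently, $H_\beta\le30JF\log h$ with prior probability tending to one.

Given a large $H$, choose the largest $m$ with $30JF\log h\le H$. By (B.3), some $\theta$ with $H_\beta\le H$ has expected standardized half-length at least $c'h\sqrt{H/\log h}$, where $c'>0$ depends only on $\alpha$. Since $u/(4\log u)\le h\le u$, the claim follows. $\square$

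*Proof of Theorem 5.2.* *Sufficiency.* There are $s>0$ and $C'<\infty$ such that $\sum_M\pi(M)e^{sW(M)}\le C'$ on $\mathcal P(g,C)$. In particular, $H_1\le C'/s^2$. The second part of Lemma A.1 gives $\mathbb E[R(t)\mid\hat M=M]\le C'/\pi(M)$ for $|t|\le s/2$. Hence $\Xi'=\int_{|t|\le s/2}R\,d\nu$ satisfies $\mathbb E\log\Xi'\le\log C'+H_1$. By the Cauchy–Schwarz inequality,
$$\mathcal E(x)\,\Xi'\ge\Big(\int_{|t|\le s/2}e^{tx/2-t^2/4}\,\nu(dt)\Big)^2\ge c''e^{s|x|/4},$$
where $c''>0$ depends only on $s$ and $\tau$. So $K\le(4/s)\log(\Xi'/(c''\alpha))$, which has bounded mean.

*Necessity.* Let $u\to\infty$ along a sequence for which $u^{-1}\log g(u+2)\to0$. Put
$$d=\frac{\log g(u+2)+\sqrt u}u\to0,\qquad c=u+d,\qquad P=\lceil e^{u^2/2}\rceil.$$
Then $2P\bar\Phi(c)\le e^{-ud}\to0$. Take the nested models $\{1,\dots,p\}$ and the general-to-specific rule
$$\hat p=\max\big(\{1\}\cup\{q:|Y_q|\ge c\}\big).$$
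Let $A=(b,b^2,\dots,b^P)$. For sufficiently large $b$, the target in model $p$ divided by its standard error is within 1 of $\theta_p$, for all $p$ and all $\theta\in[0,u]^P$. Given a valid $I$, let $I^+$ be the interval $I/|S_{\hat M}|$ extended by 1 at both ends. For these $\theta$, it covers $\theta_{\hat p}$ with probability at least $1-\alpha$.

Consider $\theta=ue_i$, where $e_i$ is the $i$-th unit vector. For large $u$, the orders $1$ and $i$ each have probability at least $1/3$, so that $W\le2$ for them. Every other order has probability between $\frac23\bar\Phi(c)$ and $2\bar\Phi(c)$, so that $W\le u+2$. Thus
$$\sum_M\pi(M)g(W(M))\le g(2)+e^{-ud}g(u+2)=g(2)+e^{-\sqrt u}\le C.$$
Let $\mathbb P_0$ be the uniform mixture over these $P$ parameters. It suffices to show that $\mathbb E_0|I^+|\to\infty$.

Fix $h\ge1$, and put $v=u-h$ and $\epsilon=1/(P\bar\Phi(h))$. Under $\mathbb P_h$, let the $\theta_j$ be independent, equal to $v$ with probability $\epsilon$ and to zero otherwise. Let $E_i$ be the event that

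- $\theta_i=v$ and $Y_i\ge c$;
- $|Y_j|<c$ for all $j\ne i$;
- $Y_j<u$ for all $j\ne i$ with $\theta_j=v$.

These events are disjoint, and $\theta_{\hat p}=v$ on each of them. A given $j\ne i$ violates its requirements with probability at most $2\bar\Phi(c)+1/P=(1+o(1))/P$. Also $P\epsilon\bar\Phi(h+d)\to1$. Hence $\mathbb P_h(\bigcup_iE_i)\ge e^{-1}-o(1)$.

Write $\psi(y)$ for the probability that $v\in I^+$ given $Y=y$. Validity yields
$$e^{-1}-\alpha-o(1)\le\sum_i\int_{y_i\ge u}\psi(y)\,\epsilon\phi(y_i-v)\,V_i(y)\prod_{j\ne i}\phi(y_j)\,dy,\tag{B.5}$$
where
$$V_i(y)=\prod_{j\ne i}\big(1-\epsilon+\epsilon e^{vy_j-v^2/2}\mathbf 1\{y_j<u\}\big).$$
For standard normal $y_j$, each factor of $V_i$ has mean at most one. Its variance is at most
$$\epsilon^2e^{v^2}\bar\Phi(u-2h)\le\frac{\epsilon^2e^{u^2/2-h^2}}{u-2h}=o(1/P).$$
So $V_i$ has mean at most one and variance $o(1)$, whence $\mathbb E(V_i-1)_+\to0$. Since $P\epsilon\bar\Phi(h)=1$, inequality (B.5) remains true with $V_i$ replaced by 1.

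For $y_i\ge u$, the bound $\bar\Phi(h)\ge h\phi(h)/(1+h^2)$ gives
$$P\epsilon\,\phi(y_i-v)\le\frac{e^{-h^2/2}}{\bar\Phi(h)}\,\phi(y_i-u)\le6h\,\phi(y_i-u).$$
We conclude that $e^{-1}-\alpha-o(1)\le6h\,\mathbb P_0(u-h\in I^+)$ for each fixed $h\ge1$. By Fubini's theorem and Fatou's lemma,
$$\liminf\mathbb E_0|I^+|\ge\int_1^\infty\frac{e^{-1}-\alpha}{6h}\,dh=\infty.\qquad\square$$
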